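# A Short Convergence Proof for Communication-Efficient Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained analysis of CEDRE, the distributed eigensolver of Huang & Pan (2020). Their main theorem asserts one linear rate for all initial vectors that are not orthogonal to the leading eigenvector. A two-dimensional example shows that this is false as printed, so we prove a corrected form. The printed rate, with the printed step size and constants, holds whenever the initial suboptimality is at most 3/8 of the eigengap. From any non-orthogonal initial vector, linear convergence holds with a smaller step size. For a fixed initial angle, the smaller step costs one logarithmic factor in communication. The analysis rests on an exact formula for the error of the surrogate gradient, and it also gives the two eigengap-free theorems of Huang & Pan with their original constants.

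## 1. Introduction

The first principal component of a dataset is the leading eigenvector of its covariance matrix. Suppose that each of $K$ machines holds $n$ i.i.d. instances $x_i^k\in\mathbb R^d$ from a common distribution, with $d\ge2$ and $\|x_i^k\|^2\le b$. Let $A_k=\frac1n\sum_i x_i^kx_i^{k\top}$ and $\hat A=\frac1K\sum_kA_k$. The machines must solve

$$\min_{\|w\|=1}\hat F(w)=-\tfrac12w^\top\hat Aw \tag{1}$$

in few communication rounds. We write $\lambda>0$ for the largest eigenvalue of $\hat A$, $v$ for a corresponding unit eigenvector, $\delta$ for the eigengap, and

$$\Delta(w)=\hat F(w)-\hat F(v),\qquad c(w)=v^\top w .$$

The distributed power method needs about $(\lambda/\delta)\log(1/\epsilon)$ rounds to reach accuracy $\epsilon$, however large $n$ is. The method of Garber et al. (2017) profits from large $n$, but its bound is quadratic in $\log(1/\epsilon)$.

Huang & Pan (2020) proposed CEDRE, in which each machine takes $m$ steps of size $\eta=\rho/\lambda$ per round. Fix $p\in(0,1)$ and let $\alpha^2=32\log(d/p)/n$. Their step condition is

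$$\beta+\rho\le1,\qquad\text{where }\ \beta=12\alpha^2b^2\rho^2m^2/\lambda^2 . \tag{2}$$

Their main result (Theorem 3 there) concerns the output $\hat w_R$ after $R$ restarts of $S$ rounds each. It asserts that, under (2) and with probability at least $1-p$, any $w_0$ with $c(w_0)\ne0$ gives

$$\mathbb E\,\Delta(\hat w_R)\le\Big(\frac{4\lambda}{\rho\delta mS}\Big)^R\Delta(w_0). \tag{3}$$

Alimisis et al. (2021) found two gaps in the proof. Gradient dominance degenerates as $c(w)\to0$, and the iterates are not shown to stay where it holds.

In this paper, we show that the printed statement is false (Proposition 1), and we close both gaps by elementary arguments.

- Inequality (3) holds under (2) whenever $\Delta(w_0)\le3\delta/8$. A linear rate holds under (2) whenever $\Delta(w_0)<\delta/2$ (Theorem 3(a)).
- A linear rate holds for every $w_0$ with $c(w_0)\neq0$ once the step size is multiplied by $c(w_0)^2/(28\log(2\lambda/\delta))$ (Theorem 3(b)).
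- The eigengap-free bounds of Huang & Pan hold for every $w_0$, with unchanged constants (Theorems 1 and 2).

All of these hold on a single event. Its probability is at least $1-p$ when $K\le(d/p)^{143}$, which includes every $K\le2^{143}$. For larger $K$, one replaces $p$ by $p/K$ in $\alpha$.

The key observation is that the error of the surrogate gradient is exactly a small matrix applied to the chord from the start of the round to the current point (Lemma 4). A standard summation then shows that, along every sample path, no iterate is worse than the start of its round. This one inequality gives both the rate and the confinement needed for Theorem 3(a). The only outside theorem we use is McDiarmid's inequality.

## 2. Preliminaries

Let $\mathcal M$ be the unit sphere in $\mathbb R^d$, and let $P_w=I-ww^\top$ be the projection onto its tangent space at $w$. The Riemannian gradient of (1) is $\tilde\nabla\hat F(w)=-P_w\hat Aw$. For $\xi\perp w$, the exponential map is

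$$\mathrm{Exp}_w(\xi)=w\cos\|\xi\|+\frac{\xi}{\|\xi\|}\sin\|\xi\|,\qquad \mathrm{Exp}_w(0)=w .$$

A chord is no longer than its arc, so $\|\mathrm{Exp}_w(\xi)-w\|\le\|\xi\|$. Matrix norms are spectral unless marked otherwise, and logarithms are natural.

### 2.1. Riemannian Eigensolver

We need two known properties of quadratic forms on the sphere: smoothness, and gradient dominance with its dependence on the angle. All lemmas are proved in Appendix A, and the remaining statements in Appendix B.

**Lemma 1.** *Let $C$ be positive semidefinite and $q(w)=-\frac12w^\top Cw$. For $w\in\mathcal M$ and $\xi\perp w$,*

$$q(\mathrm{Exp}_w(\xi))\le q(w)-\xi^\top Cw+\tfrac12\|C\|\,\|\xi\|^2 .$$

**Lemma 2.** *For $w\in\mathcal M$, with $c=c(w)$ and $\Delta=\Delta(w)$,*

$$\delta(1-c^2)\le2\Delta\le\lambda,\qquad v^\top\tilde\nabla\hat F(w)=-2c\Delta,\qquad \|\tilde\nabla\hat F(w)\|^2\ge2\delta c^2\Delta .$$

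## 3. Algorithm

We recall the algorithms of Huang & Pan with their option I, which is the option in their main theorem. In a round that starts at $u$, the surrogate gradient built from a symmetric matrix $C$ is

$$G_C(w)=-P_wCw-P_w\big(-P_uCu-\tilde\nabla\hat F(u)\big). \tag{4}$$

**Algorithm 1 (CEDRE).** Set $\tilde w_0=w_0$. For $s=0,\dots,S-1$:

1. The machines share $u=\tilde w_s$ and $\tilde\nabla\hat F(u)$.
2. Machine $k$ sets $w_0^{s,k}=u$. For $t=0,\dots,m-1$, it computes $g_t=G_{A_k}(w_t^{s,k})$ and $w_{t+1}^{s,k}=\mathrm{Exp}_{w_t^{s,k}}(-\eta g_t)$.
3. The server sets $\tilde w_{s+1}=w_m^{s,k}$ for a uniformly random $k$.

The output $w_a$ is $w_t^{s,k}$ for a uniformly random triple $(s,k,t)$ with $s<S$ and $t<m$.

**Algorithm 2 (RST-CEDRE).** Set $\hat w_0=w_0$. For $r=0,\dots,R-1$, let $\hat w_{r+1}$ be the output of Algorithm 1 started at $\hat w_r$.

In the *mini-batch variant*, each step replaces $A_k$ by the mean of $x_i^kx_i^{k\top}$ over a fresh uniform sample of $B$ local indices, drawn with or without replacement. Only Theorem 2 concerns this variant.

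## 4. Convergence Analysis

The sampling of the data enters only through the event

$$\mathcal E=\big\{\|A_k-\hat A\|\le\sqrt6\,\alpha b\ \text{ for all }k\big\}.$$

**Lemma 3.** *We have $\Pr(\mathcal E)\ge1-K(p/d)^{144}$. This is at least $1-p$ if $K\le(d/p)^{143}$.*

Huang & Pan state the bound $\|A_k-\hat A\|\le\alpha b$ for one machine at a time. Our argument tolerates the extra factor $\sqrt6$, which pays for the union bound over machines.

From now on we fix data in $\mathcal E$, and expectations refer to the random choices of the algorithm. We put $L=2\sqrt6\,\alpha b$, so that $\beta=L^2\eta^2m^2/2$.

**Lemma 4.** *For $u,w\in\mathcal M$ and $E=C-\hat A$,*

$$G_C(w)-\tilde\nabla\hat F(w)=-P_w\big(E-(u^\top Eu)I\big)(w-u). \tag{5}$$

*In particular, $\|G_{A_k}(w)-\tilde\nabla\hat F(w)\|\le L\|w-u\|$.*

By a *local run* we mean an initial segment $u_0,\dots,u_t$, with $0\le t\le m$, of the iterates of one machine in one round. Its search directions are $g_0,\dots,g_{t-1}$.

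**Lemma 5.** *Every local run satisfies*

$$\Delta(u_t)+\frac\eta2\sum_{j<t}\Big(\|\tilde\nabla\hat F(u_j)\|^2+(1-\rho-\beta)\|g_j\|^2\Big)\le\Delta(u_0). \tag{6}$$

Condition (2) says exactly that the coefficient $1-\rho-\beta$ is nonnegative. Summing (6) over the rounds gives the eigengap-free bound.

**Theorem 1.** *Under (2), for every $w_0\in\mathcal M$, Algorithm 1 satisfies*

$$\mathbb E\|\tilde\nabla\hat F(w_a)\|^2\le\frac{2\lambda}{\rho mS}\,\Delta(w_0).$$

**Corollary 1.** *If $\rho=1/4$ and $m=\lfloor\lambda/(\alpha b)\rfloor\ge1$, then $\mathbb E\|\tilde\nabla\hat F(w_a)\|^2\le16\alpha b\,\Delta(w_0)/S$.*

The identity (5) also controls the variance caused by sampling.

**Theorem 2.** *The bound of Theorem 1 holds for the mini-batch variant if $12(\alpha^2+1/B)b^2\rho^2m^2/\lambda^2+\rho\le1$.*

A linear rate requires a lower bound on $c(w)^2$ at the iterates. If $\Delta(w_0)<\delta/2$, Lemmas 2 and 5 already give one. For other initial vectors we use the next lemma, which says that $c^2$ can fall only in proportion to the relative progress in $\Delta$.

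**Lemma 6.** *Let $\rho\le\theta$ and $\beta\le\theta^2$, where $\theta\le1/4$. Every local run with $\Delta(u_0)>0$ satisfies*

$$c(u_0)^2-c(u_t)^2\le14\,\theta\Big(1-\frac{\Delta(u_t)}{\Delta(u_0)}\Big).$$

**Theorem 3.** *Let $\delta>0$, and suppose that one of the following holds.*

*(a) Condition (2) holds and $\Delta(w_0)<\delta/2$. In this case put $\kappa=1-2\Delta(w_0)/\delta$.*

*(b) We have $c(w_0)\ne0$, $\rho\le\theta$ and $\beta\le\theta^2$, where $\theta=c(w_0)^2/(28\log(2\lambda/\delta))$. In this case put $\kappa=c(w_0)^2/2$.*

*Then every iterate $w$ of Algorithm 2 satisfies $c(w)^2\ge\kappa$, and*

$$\mathbb E\,\Delta(\hat w_R)\le\Big(\frac{\lambda}{\kappa\rho\delta mS}\Big)^R\Delta(w_0). \tag{7}$$

*In particular, (3) holds under (2) whenever $\Delta(w_0)\le3\delta/8$.*

Multiplying any $\rho$ that satisfies (2) by $\theta$ gives a step size allowed in case (b).

**Corollary 2.** *Let $\delta>0$ and $m=\lfloor\lambda/(\alpha b)\rfloor\ge1$. Then $\mathbb E\,\Delta(\hat w_R)\le2^{-R}\Delta(w_0)$ in each of the following settings:*

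*(a) $\Delta(w_0)\le\delta/4$, $\rho=1/4$ and $S=\lceil32\alpha b/\delta\rceil$;*

*(b) $c(w_0)\ne0$, $\rho=\theta/4$ and $S=\lceil32\alpha b/(\theta\,c(w_0)^2\delta)\rceil$, with $\theta$ as in Theorem 3.*

Setting (a) uses the parameters of Huang & Pan and reaches accuracy $\epsilon$ in $\mathcal O\big(\lceil\alpha b/\delta\rceil\log(\Delta(w_0)/\epsilon)\big)$ rounds, as they claimed. Setting (b) costs a further factor $\mathcal O\big(c(w_0)^{-4}\log(2\lambda/\delta)\big)$. Lemma 2 converts either bound into one for the squared sine distance, since $1-c^2\le2\Delta/\delta$.

### 4.1. Dependence on the Initial Variable

The next example shows that (3) cannot hold for all non-orthogonal $w_0$, however small the step size is.

**Proposition 1.** *Let $d=2$ and let every instance equal $(1,0)^\top$, so that $\lambda=\delta=b=1$. Take any $\rho>0$, $m$ and $S$ with $\rho mS\ge8$. If $0<c(w_0)^2<\frac12e^{-2\rho mS}$, then (3) fails for $R=1$.*

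Taking $S$ larger refutes (3) with any other constant in place of 4.

### 4.2. Warm Start

Huang & Pan suggest starting from a unit leading eigenvector $v_1$ of $A_1$. When the local samples are large enough, this start falls under Corollary 2(a).

**Lemma 7.** *If $\delta>0$, then $\Delta(v_1)\le12\alpha^2b^2/\delta$. In particular, $\Delta(v_1)\le\delta/4$ when $\delta\ge7\alpha b$.*

## 5. Related Work

The algorithms and the statements of Theorems 1 and 2 are due to Huang & Pan (2020). Our description of their proof relies on their main text and on the account of Alimisis et al. (2021), not on their supplementary file. After identifying the gaps, Alimisis et al. analyze a different method, quantized Riemannian gradient descent without local steps. Choosing the step size according to the initial angle is their remedy. We know of no earlier complete proof of a linear rate for CEDRE.

The usual analysis of updates such as (4) combines a trigonometric distance bound with a Lyapunov function whose coefficients are defined recursively (Reddi et al., 2016; Zhang et al., 2016; see Li & Ma, 2022, for the federated case). The closest simpler analysis is that of Han & Gao (2020) for Riemannian SVRG, which has Euclidean counterparts in Li & Li (2018) and Li et al. (2021). The summation in our Lemma 5 follows Han & Gao. Their theorem assumes an isometric vector transport, a bound on its distance from parallel transport, and iterates that remain in a normal neighborhood. Here the identity (5) replaces all three assumptions. It holds on the whole sphere and on every sample path, so confinement of the iterates becomes a consequence.

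Gradient dominance for (1) goes back to Zhang et al. (2016), and Alimisis et al. (2021) derive it from weak quasi-convexity and quadratic growth. The sharp coefficient in Lemma 2 is the rank-one case of Proposition 1 of Wang et al. (2026). They treat subspaces through the CS decomposition, and they prove basin invariance for a different algorithm by a Lyapunov argument. In rank one, a single Cauchy–Schwarz inequality gives the coefficient.

The hypothesis $\Delta(w_0)<\delta/2$ is customary for preconditioned eigensolvers (Knyazev & Neymeyr, 2003). Lemma 7 is the standard variational perturbation argument (cf. Vu & Lei, 2013).

## 6. Conclusion

The eigengap-free guarantees of CEDRE follow from one identity and one summation. Gradient dominance then gives the printed linear rate for $\Delta(w_0)\le3\delta/8$, and one further lemma gives a linear rate from every non-orthogonal start with a smaller step size. Proposition 1 shows that some dependence on the start is unavoidable. We do not know whether the smaller step size, or its logarithmic factor, is necessary when $\Delta(w_0)\ge\delta/2$. We have not treated the averaging options II and III.

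## References

Alimisis, F., Davies, P., Vandereycken, B., and Alistarh, D. Distributed principal component analysis with limited communication. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2110.14391.

Garber, D., Shamir, O., and Srebro, N. Communication-efficient algorithms for distributed stochastic principal component analysis. In *International Conference on Machine Learning*, pp. 1203–1212, 2017.

Han, A. and Gao, J. Variance reduction for Riemannian non-convex optimization with batch size adaptation. arXiv:2007.01494, 2020.

Huang, L.-K. and Pan, S. J. Communication-efficient distributed PCA by Riemannian optimization. In *International Conference on Machine Learning*, pp. 4465–4474, 2020.

Knyazev, A. V. and Neymeyr, K. A geometric theory for preconditioned inverse iteration III. *Linear Algebra and its Applications*, 358:95–114, 2003.

Li, J. and Ma, S. Federated learning on Riemannian manifolds. arXiv:2206.05668, 2022.

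Li, Z. and Li, J. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. In *Advances in Neural Information Processing Systems*, 2018.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *International Conference on Machine Learning*, 2021.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Reddi, S. J., Hefny, A., Sra, S., Póczos, B., and Smola, A. Stochastic variance reduction for nonconvex optimization. In *International Conference on Machine Learning*, pp. 314–323, 2016.

Vu, V. Q. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6):2905–2947, 2013.

Wang, X., Hu, J., and Wai, H.-T. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.

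Zhang, H., Reddi, S. J., and Sra, S. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. In *Advances in Neural Information Processing Systems*, pp. 4592–4600, 2016.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 1.** For $\xi\ne0$, let $\gamma(\tau)=w\cos\tau+(\xi/\|\xi\|)\sin\tau$. Since $\gamma''=-\gamma$,

$$(q\circ\gamma)''=\gamma^\top C\gamma-\gamma'^\top C\gamma'\le\|C\|.$$

Apply Taylor's theorem on $[0,\|\xi\|]$. ∎

**Proof of Lemma 2.** Expanding $2\Delta=w^\top(\lambda I-\hat A)w$ in an eigenbasis gives the first claim. The second follows from $\tilde\nabla\hat F(w)=(w^\top\hat Aw)w-\hat Aw$ and $v^\top\hat A=\lambda v^\top$. The gradient is orthogonal to $w$, and $\|P_wv\|^2=1-c^2$. Hence

$$4\delta c^2\Delta^2=\delta\big((P_wv)^\top\tilde\nabla\hat F(w)\big)^2\le\delta(1-c^2)\|\tilde\nabla\hat F(w)\|^2\le2\Delta\|\tilde\nabla\hat F(w)\|^2 .$$

Dividing by $2\Delta$ gives the third claim, which is trivial if $\Delta=0$. ∎

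**Proof of Lemma 3.** We use the following inequality of McDiarmid (1989). Let $Z$ be a function of independent variables that changes by at most $h_i$ when only the $i$-th variable changes. Then $\Pr(Z\ge\mathbb EZ+z)\le\exp(-2z^2/\sum_ih_i^2)$ for $z>0$.

Fix $k$, and list all $N=Kn$ instances as $x_1,\dots,x_N$. Then $A_k-\hat A=\sum_ia_ix_ix_i^\top$, where $a_i=1/n-1/N$ on machine $k$ and $a_i=-1/N$ elsewhere. Thus $\sum_ia_i=0$ and $\sum_ia_i^2=1/n-1/N\le1/n$.

Let $Z=\|A_k-\hat A\|_F$. The matrix has mean zero and independent summands, so $\mathbb EZ^2\le b^2/n$. Also

$$\|xx^\top-yy^\top\|_F^2=\|x\|^4+\|y\|^4-2(x^\top y)^2\le2b^2,$$

so we may take $h_i=\sqrt2\,b|a_i|$. With $\ell=\log(d/p)$, this gives

$$\Pr\big(Z\ge(1+12\sqrt\ell)\,b/\sqrt n\big)\le e^{-144\ell}.$$

Since $\ell\ge\log2$, we have $1+12\sqrt\ell\le\sqrt{192\ell}$, and $b\sqrt{192\ell/n}=\sqrt6\,\alpha b$. The spectral norm is at most $Z$, so a union bound over $k$ finishes the proof. ∎

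**Proof of Lemma 4.** Let $\mu=u^\top Eu$. By (4), the left side of (5) equals

$$-P_w(Ew-P_uEu)=-P_w\big(E(w-u)+\mu u\big).$$

Since $P_ww=0$, we may replace $\mu u$ by $-\mu(w-u)$, which gives (5). For $C=A_k$, we have $\|E-\mu I\|\le2\|E\|\le L$. ∎

**Proof of Lemma 5.** Let $e_j=g_j-\tilde\nabla\hat F(u_j)$. Apply Lemma 1 with $C=\hat A$ and $\xi=-\eta g_j$, and use $2g_j^\top\tilde\nabla\hat F(u_j)=\|\tilde\nabla\hat F(u_j)\|^2+\|g_j\|^2-\|e_j\|^2$. This gives

$$\Delta(u_{j+1})\le\Delta(u_j)-\frac\eta2\Big(\|\tilde\nabla\hat F(u_j)\|^2+(1-\rho)\|g_j\|^2-\|e_j\|^2\Big). \tag{8}$$

Since $\|u_j-u_0\|\le\eta\sum_{i<j}\|g_i\|$, Cauchy–Schwarz gives

$$\sum_{j<t}\|u_j-u_0\|^2\le\eta^2\sum_{j<t}j\sum_{i<j}\|g_i\|^2\le\frac{\eta^2m^2}2\sum_{j<t}\|g_j\|^2 . \tag{9}$$

By Lemma 4, it follows that

$$\sum_{j<t}\|e_j\|^2\le\beta\sum_{j<t}\|g_j\|^2 . \tag{10}$$

Sum (8) over $j<t$ and insert (10). ∎

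**Proof of Lemma 6.** Put $U=\Delta(u_0)$, $D=U-\Delta(u_t)$ and $c_j=c(u_j)$. Since $\rho+\beta\le1/2$, inequalities (6) and (10) give

$$\eta\sum_{j<t}\|g_j\|^2\le4D,\qquad\eta\sum_{j<t}\|e_j\|^2\le4\theta^2D. \tag{11}$$

Summing (8) from $j$ to $t-1$ gives $\Delta(u_t)\le\Delta(u_j)+2\theta^2D\le\Delta(u_j)+D$. Also $\Delta(u_j)\le U$ by (6). Hence $\tau_j=\Delta(u_j)/U$ lies in $[0,1]$, and $1-\tau_j\le2D/U$.

Lemma 2 gives $v^\top g_j=v^\top e_j-2\tau_jUc_j$, and Lemma 4 gives $\|e_j\|\le2L$. Therefore

$$c_j\,v^\top g_j\le\tau_j\big(|c_j|\|e_j\|-2Uc_j^2\big)+(1-\tau_j)|c_j|\|e_j\|\le\frac{\|e_j\|^2}{8U}+\frac{4LD}U ,$$

where we maximized the first bracket over $|c_j|$. Lemma 1 with $C=vv^\top$ gives

$$c_j^2-c_{j+1}^2\le2\eta\,c_j\,v^\top g_j+\eta^2\|g_j\|^2 .$$

Sum over $j<t$. Using (11), $L\eta m=\sqrt{2\beta}\le\sqrt2\,\theta$ and $\eta=\rho/\lambda\le\theta/(2U)$, we obtain

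$$c_0^2-c_t^2\le\big(\theta^2+8\sqrt2\,\theta+2\theta\big)\frac DU\le14\,\theta\,\frac DU. \qquad ∎$$

**Proof of Lemma 7.** Let $E=A_1-\hat A$. From $v^\top A_1v\le v_1^\top A_1v_1$ and Lemma 2,

$$2\Delta(v_1)\le(v_1-v)^\top E(v_1+v)\le2\|E\|\sqrt{1-c(v_1)^2}\le2\|E\|\sqrt{2\Delta(v_1)/\delta}.$$

Thus $\Delta(v_1)\le2\|E\|^2/\delta\le12\alpha^2b^2/\delta$. ∎

## Appendix B. Proofs of Theorems

**Proof of Theorem 1.** Apply (6) with $t=m$ on each machine, drop the nonnegative terms in $\|g_j\|^2$, and average over $k$. Since the server chooses its machine uniformly,

$$\frac\eta{2K}\sum_{k}\sum_{t<m}\mathbb E\|\tilde\nabla\hat F(w_t^{s,k})\|^2\le\mathbb E\,\Delta(\tilde w_s)-\mathbb E\,\Delta(\tilde w_{s+1}). \tag{12}$$

Summing over $s<S$ gives $\frac12\eta mS\,\mathbb E\|\tilde\nabla\hat F(w_a)\|^2\le\Delta(w_0)$. ∎

**Proof of Theorem 2.** Inequalities (8) and (9) hold for arbitrary tangent directions $g_j$. Since $G_C$ is affine in $C$, the direction $g_j$ is the batch mean of the vectors $G_{xx^\top}(u_j)$, and its mean given the past is $G_{A_k}(u_j)$. By (5), the part of $G_{xx^\top}(u_j)$ that depends on $x$ is

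$$-P_{u_j}\big(xx^\top-(u_0^\top x)^2I\big)(u_j-u_0).$$

The matrix in parentheses has eigenvalues in $[-b,b]$. So the conditional variance of $g_j$ is at most $b^2\|u_j-u_0\|^2/B$. Adding the squared bias from Lemma 4 and using (9),

$$\mathbb E\sum_{j<m}\|e_j\|^2\le\Big(L^2+\frac{b^2}B\Big)\frac{\eta^2m^2}2\,\mathbb E\sum_{j<m}\|g_j\|^2\le(1-\rho)\,\mathbb E\sum_{j<m}\|g_j\|^2 .$$

Summing (8) in expectation now gives (12), and the proof ends as before. ∎

**Proof of Theorem 3.** Condition (2) holds in both cases, because in case (b) we have $\theta\le1/(28\log2)<1/4$.

Any iterate $w$, on any machine and in any restart, is the end of a chain $w_0=z_0,z_1,\dots,z_J=w$ in which each $z_{i+1}$ ends a local run that starts at $z_i$. By (6), $\Delta(z_i)$ is nonincreasing in $i$.

In case (a), Lemma 2 gives $c(w)^2\ge1-2\Delta(w)/\delta\ge\kappa$.

In case (b), if $\Delta(w)\le\delta/4$, the same inequality gives $c(w)^2\ge1/2\ge\kappa$. Otherwise $\Delta(w_0)/\Delta(w)\le2\lambda/\delta$. Lemma 6 and the inequality $1-y\le\log(1/y)$ then give

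$$c(w_0)^2-c(w)^2\le14\,\theta\sum_{i<J}\log\frac{\Delta(z_i)}{\Delta(z_{i+1})}\le14\,\theta\log\frac{2\lambda}\delta=\frac{c(w_0)^2}2 .$$

So $c(w)^2\ge\kappa$ in both cases. By Lemma 2 and Theorem 1,

$$\mathbb E\big[\Delta(\hat w_{r+1})\mid\hat w_r\big]\le\frac{\mathbb E\big[\|\tilde\nabla\hat F(\hat w_{r+1})\|^2\mid\hat w_r\big]}{2\kappa\delta}\le\frac{\lambda}{\kappa\rho\delta mS}\,\Delta(\hat w_r).$$

Iterating gives (7). If $\Delta(w_0)\le3\delta/8$, then $\kappa\ge1/4$ in case (a), and (7) implies (3). ∎

**Proof of Corollaries 1 and 2.** We have $\lambda/(2\alpha b)\le m\le\lambda/(\alpha b)$, so $\beta\le12\rho^2$. Thus $\rho=1/4$ satisfies (2), and $\rho=\theta/4$ satisfies the conditions of Theorem 3(b). Corollary 1 follows from Theorem 1 and $\lambda/m\le2\alpha b$.

The factor in (7) is at most $2\alpha b/(\kappa\rho\delta S)$. This is at most $1/2$ in setting (a), where $\kappa\rho\ge1/8$, and in setting (b), where $\kappa\rho=\theta\,c(w_0)^2/8$. ∎

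**Proof of Proposition 1.** Here $A_k=\hat A=vv^\top$ with probability one. The search direction at $w$ is therefore $\tilde\nabla\hat F(w)=-c(w)P_wv$, whose norm is at most $|c(w)|$. So one step multiplies $|c|$ by at most $1+\rho$.

The output is reached in fewer than $mS$ steps, so $c(\hat w_1)^2\le e^{2\rho mS}c(w_0)^2<1/2$. Hence $\Delta(\hat w_1)=\frac12(1-c(\hat w_1)^2)>1/4$ on every sample path. The right side of (3) is at most $\frac48\cdot\frac12=\frac14$. ∎
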